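# The Price of `or`: Delannoy Numbers as the Dimension of an Averaging Attention Head

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many dimensions an attention head needs to average over all tokens that share a value with the query. Suppose queries carry $a$ values and keys carry $b$ values from an unbounded vocabulary. The optimal dimension, over all encodings and all real weights, is exactly $D(a,b)-1$, where $D(a,b)$ is the Delannoy number. For a disjunction over several such fields, the Delannoy numbers multiply. In particular, the `or` of $k$ independent equality selectors needs dimension exactly $3^k-1$. Allowing the selected weights to differ by any fixed factor saves at most half of the dimensions. Finite vocabularies behave differently: on each of them, dimension $O(8^{k/2})$ suffices for the `or` of $k$ equalities.

## 1 Introduction

Tracr (Lindner et al., 2023) compiles programs in the RASP language (Weiss et al., 2021) to transformer weights, but it omits general Boolean combinations of selectors. Lindner et al. trace the difficulty to `or`. RASP *averages* over the selected keys, so a key that satisfies two conditions must get the same logit as a key that satisfies one. Their Appendix F shows that a head reading the conditions from separate subspaces generally cannot arrange this tie. Their workaround is a one-hot encoding of tuples, whose dimension is the product of the vocabulary sizes.

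This suggests a question. *If the preceding MLP may compute any encoding at all, what is the smallest head that implements an `or`?*

For equality selectors, the answer involves the Delannoy numbers (see Sulanke, 2003), defined by $D(a,0)=D(0,b)=1$ and
$$D(a,b)=D(a-1,b)+D(a,b-1)+D(a-1,b-1).$$

Our contributions are to: (1) construct heads whose dimension is a product of Delannoy numbers minus one, for any vocabulary size (Sections 3 and 4); (2) prove that this is exactly optimal on an unbounded vocabulary, and optimal within a factor of two for approximate averaging (Sections 5.1 and 5.2); (3) show that finite vocabularies allow an exponential saving, but do not reach the classical lower bound (Section 5.3).

The lower bounds are proved in Appendices A–C. Section 7 lists what remains open.

## 2 Background

We first describe the selectors and heads we study, and then restate the question in terms of matrix rank.

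### 2.1 Clauses in RASP

A query position holds a tuple $x\in\Sigma^a$ of values, and a key position holds a tuple $y\in\Sigma^b$. Unless stated otherwise, the vocabulary is $\Sigma=\mathbb N$.

**Clauses.** A nonempty set $H\subseteq[a]\times[b]$ defines an `or` of equality selectors, which we call a *clause*. It selects $y$ for $x$ if $x_i=y_j$ for some $(i,j)\in H$. We then say that $x$ and $y$ *match*.

**Field clauses.** In a *field clause*, the coordinates are divided into $k$ consecutive fields. Field $i$ has $a_i\ge1$ query coordinates and $b_i\ge1$ key coordinates. A query and a key match if they share a value within some field. We write
$$\mathbf D=\prod_{i=1}^k D(a_i,b_i).$$

### 2.2 Heads That Average

A head of dimension $d$ consists of arbitrary maps $Q:\Sigma^a\to\mathbb R^d$ and $K:\Sigma^b\to\mathbb R^d$. Its logits are $\ell(x,y)=Q(x)\cdot K(y)$.

**Exact heads.** A head is *exact* if, for every $x$, the selected keys are precisely the maximisers of $\ell(x,\cdot)$. Equivalently, on every sequence containing a selected key, the attention weights converge to the normalised selector as the temperature tends to zero. This is the criterion of Lindner et al.

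**Balanced heads.** A head is *balanced* if there are constants $R\ge0$, $\delta>0$ and a function $c$ such that
$$c(x)-\ell(x,y)\in[0,R]\ \text{ if $y$ is selected},\qquad c(x)-\ell(x,y)\ge R+\delta\ \text{ otherwise}.$$
The softmax weights of selected keys may then differ by a factor of $e^R$.

### 2.3 Gap Matrices

A *gap matrix* of a selector is a real matrix $N(x,y)$ that is zero on selected pairs and positive elsewhere. The *gap rank* $\rho$ is the least rank of a gap matrix.

**Lemma 2.1.** *If every query selects some key and every key is rejected by some query, the least dimension of an exact head is $\rho-1$.*

*Proof.* An exact head gives the gap matrix $\max_{y'}\ell(x,y')-\ell(x,y)$, of rank at most $d+1$.

Conversely, let $N$ be a gap matrix of rank $\rho$, and let $w$ be the sum of $\rho$ rows that span its row space. No column vanishes, so $w(y)>0$ for all $y$. The row space of $N(x,y)/w(y)$ contains the constant function, and so has a basis $1,K_1,\dots,K_{\rho-1}$. Expanding in this basis gives $N(x,y)/w(y)=c(x)-Q(x)\cdot K(y)$, and the head $(Q,K)$ is exact. ∎

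Two bounds for a single field follow from classical ideas:
$$\binom{a+b}{a}\ \le\ \rho\ \le\ \binom{2a+b}{b}.\tag{1}$$
For the first, split a fixed set of $a+b$ values into a query and a key in all possible ways. This gives a nonsingular diagonal submatrix. For the second, the gap matrix $\prod_{i,j}(x_i-y_j)^2$ is a form of degree $b$ in the $2a+1$ coefficients of $\prod_i(z-x_i)^2$. Both bounds multiply over fields.

## 3 Compiling a Field Clause into One Head

**Theorem 3.1.** *Every field clause has an exact head of dimension $\mathbf D-1$, with logit $1$ on selected keys and at most $1-2^{-b}$ on all other keys.*

The idea is to replace $\prod_i(z-x_i)^2$ by a polynomial that has the same signs on the vocabulary, but whose coefficients obey $a$ quadratic relations. The construction has five steps, of which the first four treat a single field:

1. Choose a family of query polynomials.
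2. Place the roots.
3. Form the gap matrix.
4. Remove redundant monomials.
5. Assemble the head.

**1. Choose a family of query polynomials.** We represent the value $t$ by the point $z=1000^t$. Let $s_1<\dots<s_n$ be the distinct values in the query $x$, so $n\le a$. For parameters $\xi\in[1,3]^n$, put
$$c_i=\prod_{j=1}^{i}\xi_j\,1000^{-s_j}\quad(0\le i\le n),\qquad c_i=0\quad(n<i\le a).$$
With $w_i=c_iz^i$, define
$$F_x(z)=\sum_{i=0}^a w_i^2-3\sum_{i=1}^a w_{i-1}w_i .$$

**2. Place the roots.** Let $\varepsilon=0.003$ and $z=1000^t$. For $1\le j\le n$, the ratio $w_j/w_{j-1}=\xi_j1000^{t-s_j}$ is at least $1/\varepsilon$ if $s_j<t$, equals $\xi_j$ if $s_j=t$, and is at most $\varepsilon$ if $s_j>t$.

The sequence $(w_j)$ therefore has a *peak*, away from which it shrinks by a factor of at most $\varepsilon$ at each step. The peak is the pair $\{w_{i-1},w_i\}$ if $t=s_i$, and a single term otherwise. Let $\mu=\max_j w_j\ge w_0=1$.

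Pair each $w_j$ outside the peak with its neighbour $w_{j'}$ towards the peak. Then $|w_j^2-3w_jw_{j'}|\le3\varepsilon w_{j'}^2$. Summing over both sides, the terms of $F_x$ that involve an index outside the peak contribute at most
$$\frac{6\varepsilon\mu^2}{1-\varepsilon^2}<0.02\,\mu^2$$
in absolute value.

If $t$ is not a query value, it follows that $F_x(1000^t)\ge0.98\mu^2>1/2$. If $t=s_i$, then $\mu\le3w_{i-1}$, and so
$$\left|\frac{F_x(1000^{s_i})}{w_{i-1}^2}-(1-3\xi_i+\xi_i^2)\right|\le0.18 .$$
Hence $F_x(1000^{s_i})$ is negative when $\xi_i=1$ and positive when $\xi_i=3$, whatever the other parameters are.

The Poincaré–Miranda theorem says that $n$ continuous functions on an $n$-dimensional box have a common zero if the $i$th has opposite signs on the $i$th pair of opposite faces. So we can fix $\xi$ with $F_x(1000^{s_i})=0$ for all $i$.

**3. Form the gap matrix.** Set
$$N(x,y)=\prod_{j=1}^b F_x(1000^{y_j}).$$
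This is zero if $x$ and $y$ share a value, and at least $2^{-b}$ otherwise.

**4. Remove redundant monomials.** Write $F_x(z)=\sum_{j=0}^{2a}f_jz^j$. Then $f_{2i}=c_i^2$ and $f_{2i-1}=-3c_{i-1}c_i$, so every query satisfies
$$f_{2i-1}^2=9f_{2i-2}f_{2i}\qquad(1\le i\le a).\tag{2}$$
The entry $N(x,y)$ is a form of degree $b$ in $f_0,\dots,f_{2a}$, with coefficients depending only on $y$. Using (2), rewrite it so that every odd-indexed variable has exponent at most one.

The number of such monomials is the coefficient of $z^b$ in $G_a(z)=(1+z)^a/(1-z)^{a+1}$. Since $G_0=1/(1-z)$ and $(1-z)G_a=(1+z)G_{a-1}$, this coefficient is $D(a,b)$. One of the monomials is $f_0^b=1$. Its coefficient is $1$, because the rewriting never produces it.

**5. Assemble the head.** Multiply the gap matrices of the fields. The product is a gap matrix for the clause, with nonzero entries at least $2^{-b}$, where now $b=\sum_ib_i$. It is a sum of $\mathbf D$ products of a function of $x$ and a function of $y$, one of which is the constant $1$. So it equals $1-Q(x)\cdot K(y)$ with $Q(x),K(y)\in\mathbb R^{\mathbf D-1}$. This proves Theorem 3.1. ∎

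One further coordinate can give a beginning-of-sequence token the logit $1-2^{-b-1}$. That token then receives the attention when nothing is selected, as in Tracr.

## 4 Exploring the Compiled Heads

### 4.1 Example 1: Independent Equalities

Consider a selector such as

```
select(A1, B1, ==) or select(A2, B2, ==) or select(A3, B3, ==)
```

With $k$ disjuncts, $\mathbf D=D(1,1)^k=3^k$. This example compiles to a head of dimension $26$, whereas the one-hot product encoding uses $|\Sigma|^3$ dimensions. In this special case, the simpler gap matrix $\prod_i(x_i-y_i)^2$ also has rank $3^k$.

### 4.2 Example 2: Overlapping Sets

Suppose each position carries $n$ tags, and we average over all positions that have a tag in common with the query. This is a single field with $a=b=n$. The next section shows that the middle row below is the true gap rank.

| $n$ | 1 | 2 | 3 | 4 | exponential growth rate |
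|---|---|---|---|---|---|
| lower bound in (1) | 2 | 6 | 20 | 70 | $4$ |
| $D(n,n)$ | **3** | **13** | **63** | **321** | $3+2\sqrt2\approx5.83$ |
| upper bound in (1) | 3 | 15 | 84 | 495 | $6.75$ |

Both bounds in (1) are therefore off by exponential factors.

## 5 Compressing the Heads

### 5.1 Can a Better Encoding Save Dimensions?

Our lower bound applies to every clause $H$. Define $T(i,0)=T(0,j)=1$ and, for $i,j\ge1$,
$$T(i,j)=\begin{cases}T(i-1,j)+T(i,j-1)+T(i-1,j-1)&\text{if }(i,j)\in H,\\ \max\{T(i-1,j),\,T(i,j-1)\}&\text{otherwise.}\end{cases}$$

The table $T$ is nondecreasing in each argument. Suppose a field begins just after position $(a',b')$. Induction on $i+j$ gives $T(a'+i,b'+j)\ge D(i,j)\,T(a',b')$ throughout that field. Hence $T(a,b)\ge\mathbf D$ for a field clause.

**Theorem 5.1.** *On the vocabulary $\mathbb N$, every clause has gap rank at least $T(a,b)$. Consequently, the least dimension of an exact head for a field clause is*
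$$\prod_{i=1}^kD(a_i,b_i)-1 .$$

The proof is in Appendix A. It finds three orthogonal subspaces, one for each term of the recurrence. The first contains the limiting directions of the keys as their last value tends to infinity, and the second does the same for the queries. When both last values are large and equal, these two subspaces make positive contributions to an entry that must vanish. A third subspace is needed to cancel them.

### 5.2 Does Approximate Averaging Help?

**Theorem 5.2.** *On the vocabulary $\mathbb N$, every balanced head for a clause has dimension at least $(T(a,b)-1)/2$, whatever $R$ and $\delta$ are. For a field clause, the least dimension of a balanced head lies between $(\mathbf D-1)/2$ and $\mathbf D-1$.*

The proof is in Appendix B.

This cost is due to averaging. It is exponentially cheaper only to rank the selected keys above the others. For $k$ independent equalities, put $P_i=(12k)^{x_i-y_i}+(12k)^{y_i-x_i}$ and
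$$\ell(x,y)=\Big(\sum_i\frac3{P_i}-1\Big)\prod_jP_j .$$
The first factor is at least $1/2$ if some $x_i=y_i$, and at most $-3/4$ otherwise. Expanding gives a head of dimension $(k+2)2^{k-1}$. So Theorems 5.1 and 5.2 cannot follow from a lower bound on the sign-rank of the selector.

### 5.3 Does a Finite Vocabulary Help?

One might expect Theorem 5.1 to hold for all sufficiently large finite vocabularies. It does not. Let $\rho_m(k)$ be the gap rank of the `or` of $k$ independent equalities on $\Sigma=\{0,\dots,m-1\}$. The bounds in (1) give $2^k\le\rho_m(k)\le3^k$, and we improve both exponentially.

**Theorem 5.3.** *There is an absolute constant $c>2$ such that, for all $m\ge3$ and $k\ge1$,*
$$c^k\ \le\ \rho_m(k)\ \le\ 8^{\lfloor k/2\rfloor}\,3^{\,k\bmod2}.$$

*Proof.* The lower bound is proved in Appendix C. Kronecker products of gap matrices give
$$\rho_m(k+k')\le\rho_m(k)\,\rho_m(k'),\tag{3}$$
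so for the upper bound it suffices to show that $\rho_m(2)\le8$.

Put $t=2^{y_1-x_1}$, $w=2^{m(y_2-x_2)}$ and $L=m^2$. Define
$$G(t,w)=1+t^{L+1}w^2-w(t+t^2+\dots+t^L),\qquad N=(t-1)(w-1)\,G(t,w).$$
Expanding gives
$$N=1-w-t+tw^2+t^{L+1}(w-w^3)+t^{L+2}(w^3-w^2).$$
Each of these eight monomials is a rank-one matrix in $(x,y)$, and $N$ vanishes on matching pairs.

It remains to show that $N>0$ when $t\ne1$ and $w\ne1$. Since $G(t,w)=t^{L+1}w^2\,G(1/t,1/w)$, inverting both variables preserves the sign of $N$. So we may assume $t\ge2$.

- If $w>1$, then $w(t+\dots+t^L)<t^{L+1}w^2$. Hence $G>0$ and $N>0$.
- If $w<1$, then $tw\le1/2$ and $t^Lw\ge2^{m^2-m(m-1)}\ge4$. Hence $G\le1+t^Lw(tw-1)\le-1$, and again $N>0$. ∎

For two equalities, then, every finite vocabulary admits an exact head of dimension $7$, while the vocabulary $\mathbb N$ requires dimension $8$.

## 6 Related Work

The question comes from Appendix F of Lindner et al. (2023). Their obstruction concerns a fixed encoding, whereas we optimise over all encodings.

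For a single field with $b=1$, Theorem 5.1 gives dimension $2a$. This is the classical threshold for $a$-neighbourly polytopes, attained by cyclic polytopes (Gale, 1963). Sanford et al. (2023) use those polytopes to build sparse averaging heads. Our theorem extends the threshold to keys with several values and to several fields.

If the nonzero entries of a gap matrix may have either sign, the least rank is called nondeterministic rank or support-rank (de Wolf, 2003; Göös et al., 2025). For a single field it equals $\binom{a+b}{a}$, by the exterior algebra argument of Lovász (1977) for the set-pair theorem of Bollobás (1965). Göös et al. square such matrices entrywise to control signs, which is also the idea behind the upper bound in (1). The bounds in (1) are the best we know of from earlier work for general $a$ and $b$.

Work on embedding dimension in retrieval, such as Bangachev et al. (2026), asks that relevant keys be separated from irrelevant ones and does not require ties. Rajaraman et al. (2026) study the number of heads needed for Boolean functions of the input tokens, which is a different resource.

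Several of our tools are borrowed. Controlling a polynomial through its dominant terms at widely separated scales is familiar from Newton polygons and Viro's patchworking. Lemma A.1 is a form of the model-theoretic stability of linear equations. Matrix scaling was used for rank lower bounds by Barak et al. (2011), and Appendix C combines it with the standard tensorisation argument from hypercontractivity.

## 7 Discussion & Conclusion

We found the smallest head that averages over a field clause on an unbounded vocabulary, and showed that the finite problem has a different answer.

**Applications.** Given suitable tokenwise features, a compiler can support field clauses with a head dimension that does not depend on the vocabulary. The results also separate `and` from `or`. Adding logits implements the `and` of $k$ equalities in dimension at most $2k$, while their `or` needs $3^k-1$. If a head of dimension below $(3^k-1)/2$ appears to average over such an `or`, it cannot remain balanced on all values.

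**Limitations.** We count only the query–key dimension of one head. We do not charge for the MLP or for precision, and our constructions use a large dynamic range. The lower bounds do not cover several heads, or encodings that depend on the rest of the sequence.

Two questions remain open. For clauses that are not field clauses, we have a lower bound but no matching construction. For finite vocabularies, which are what Tracr compiles, we do not determine the growth rate in Theorem 5.3. It lies in $(2,\sqrt8\,]$, and the constant $c$ from our proof is only slightly above $2$.

## A The Lower Bound for Exact Heads

### A.1 Large Sets and Generic Rank

Fix a nonprincipal ultrafilter on $\mathbb N$. "For almost all $s$" means that the set of such $s$ belongs to the ultrafilter. This quantifier commutes with negation and with finite conjunctions. All limits are taken along the ultrafilter, so every sequence in a compact metric space converges.

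**Large sets.** A set $X\subseteq\mathbb N^a$ is *large* if, for almost all $x_1$, for almost all $x_2$, and so on, we have $x\in X$. Finite intersections of large sets are large. In any finite partition of a large set, one part is large.

**Generic properties.** A *shuffle* is an ordering of $x_1,\dots,x_a,y_1,\dots,y_b$ that keeps the $x_i$ in order and the $y_j$ in order. A property of $(x,y)$ holds *generically* if, for every shuffle, it holds when the variables are quantified by "for almost all" in that order. If $X$ and $Y$ are large, then generically $(x,y)$ lies in $X\times Y$ and is not a matching pair.

**Generic spans.** For a map $u$ from $\mathbb N^a$ to a finite-dimensional Euclidean space, let $\langle u\rangle$ be the smallest subspace that contains $u(x)$ on a large set. It exists because such subspaces are closed under finite intersections. The same definition applies to maps whose values are subspaces.

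**Lemma A.1.** *If $\langle u\rangle$ and $\langle v\rangle$ are not orthogonal, then $u(x)\cdot v(y)\ne0$ generically.*

*Proof.* We show, for subspace-valued maps $U$ and $V$, that if $U(x)\perp V(y)$ holds under some shuffle then $\langle U\rangle\perp\langle V\rangle$. We use induction on $a+b$, the case $a+b=0$ being trivial.

By symmetry, suppose the innermost variable is $t=y_b$, and write $y=(y',t)$. Let $V'(y')$ be the generic span of $t\mapsto V(y',t)$. A subspace contains $V(y',t)$ for almost all $t$ exactly when it contains $V'(y')$. It follows that $\langle V'\rangle=\langle V\rangle$, and that $U(x)\perp V'(y')$ holds under the shorter shuffle. ∎

The *generic rank* of a finite-rank matrix on $\mathbb N^a\times\mathbb N^b$ is the least rank of its restriction to $X\times Y$, over large sets $X$ and $Y$. The generic rank of $u\cdot v$ is at most $\dim\langle u\rangle$ and at most $\dim\langle v\rangle$.

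**Lemma A.2.** *Let $N$ have generic rank $r$.*

1. *There are large sets $X,Y$ and maps $u,v$ into $\mathbb R^r$, vanishing outside $X$ and $Y$ respectively, such that $N=u\cdot v$ on $X\times Y$ and $\langle u\rangle=\langle v\rangle=\mathbb R^r$.*
2. *Suppose $X_0$ is large and a large set $Y_x$ is given for each $x\in X_0$. Then some rows $x^1,\dots,x^r\in X_0$ and columns $y^1,\dots,y^r\in\bigcap_iY_{x^i}$ form a nonsingular submatrix of $N$.*

*Proof.* Factor $N$ on a minimising set $X\times Y$. If $\langle u\rangle$ or $\langle v\rangle$ were a proper subspace, a further restriction would lower the rank. This proves the first part.

The maps $u$ and $v$ therefore span $\mathbb R^r$ on every large set. For the second part, choose the $x^i$ so that the $u(x^i)$ form a basis, and then choose the $y^i$ likewise. ∎

### A.2 Sending a Value to Infinity

Call a finite-rank matrix *admissible* if it vanishes on all matching pairs and is generically positive. For shortened tuples, matching refers to the part of $H$ on the remaining coordinates.

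Gap matrices of finite rank are admissible, and so are sums of admissible matrices. Admissibility is also preserved when rows and columns are multiplied by nonnegative factors that are positive on large sets.

For $b\ge1$ and a map $v$ on $\mathbb N^b$, define
$$v_\infty(y')=\lim_t\frac{v(y',t)}{\|v(y',t)\|}\qquad(y'\in\mathbb N^{b-1}),$$
with the convention $0/0=0$.

**Lemma A.3.** *Let $u$ and $v$ take values in a Euclidean space $E$, with $\langle u\rangle=E$ and $u\cdot v$ admissible. Then $v_\infty$ is a unit vector on a large set, and $u\cdot v_\infty$ is admissible on $\mathbb N^a\times\mathbb N^{b-1}$. The same holds with rows and columns exchanged.*

*Proof.* Generic positivity forces $v\ne0$ on a large set, which gives the first claim.

The entry $u(x)\cdot v_\infty(y')$ is a limit of nonnegative multiples of $u(x)\cdot v(y',t)$. So it vanishes when $x$ and $y'$ match. Appending $t$ to the end of any shuffle shows that it is generically nonnegative. Finally, $\langle v_\infty\rangle$ is a nonzero subspace of $E=\langle u\rangle$, so the entry is generically nonzero by Lemma A.1. ∎

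### A.3 Proof of Theorem 5.1

We prove by induction on $a+b$ that every admissible matrix has generic rank $r\ge T(a,b)$. Together with Lemma 2.1 and Theorem 3.1, this gives the theorem.

Generic positivity implies $r\ge1$, which settles the cases $a=0$ and $b=0$. Let $a,b\ge1$. Take $u,v$ from Lemma A.2, and rescale their nonzero values to unit length.

**The first two subspaces.** Put $W=\langle v_\infty\rangle$ and $Z=\langle u_\infty\rangle$. Lemma A.3 and the induction hypothesis give
$$\dim W\ge T(a,b-1),\qquad\dim Z\ge T(a-1,b).$$
If $(a,b)\notin H$, we are done. So assume $(a,b)\in H$. Then
$$u(x',s)\cdot v(y',s)=0\qquad\text{for all }x',y',s.\tag{4}$$
Taking the limit in $s$ shows that $Z\perp W$. Write $\mathbb R^r=W\oplus Z\oplus M$ as an orthogonal sum, and denote the projections by superscripts. It remains to prove that $\dim M\ge T(a-1,b-1)$.

**Two positive contributions.** Redefine $v_\infty$ to be zero where it lies outside $W$, and $u_\infty$ to be zero where it lies outside $Z$. Each map is unchanged on a large set. The matrices $u^W\cdot v_\infty=u\cdot v_\infty$ and $u_\infty\cdot v^Z=u_\infty\cdot v$ are still admissible.

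Apply Lemma A.3 to them in the spaces $W$ and $Z$ respectively. The maps $\varphi=(u^W)_\infty$ and $\psi=(v^Z)_\infty$ are unit vectors on large sets, and
$$A=\varphi\cdot v_\infty,\qquad B=u_\infty\cdot\psi$$
are admissible on $\mathbb N^{a-1}\times\mathbb N^{b-1}$.

Let $X'$ be the large set where $u_\infty$ and $\varphi$ are both unit vectors, and define $Y'$ likewise from $v_\infty$ and $\psi$. For $x'\in X'$ and $y'\in Y'$, the numbers
$$\alpha_s(x')=\|u^W(x',s)\|,\qquad\beta_s(y')=\|v^Z(y',s)\|$$
are positive for almost all $s$. Moreover, $v^W(y',s)\to v_\infty(y')$ and $u^Z(x',s)\to u_\infty(x')$.

Define $E_s(x',y')=-u^M(x',s)\cdot v^M(y',s)$, a matrix of rank at most $\dim M$. For each fixed $(x',y')\in X'\times Y'$, equation (4) becomes
$$E_s(x',y')=\alpha_s(x')\big(A(x',y')+o(1)\big)+\beta_s(y')\big(B(x',y')+o(1)\big).\tag{5}$$

**The third subspace.** The limit $\lim_s\beta_s(y')/\alpha_s(x')$ is zero, infinite, or finite and positive. There are a large set $X_0\subseteq X'$ and large sets $Y_{x'}\subseteq Y'$ such that the same alternative holds for all $x'\in X_0$ and $y'\in Y_{x'}$. In each case, (5) shows that a rescaling of $E_s$ converges on these pairs to an admissible matrix $C$.

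- If the limit is zero, then $E_s(x',y')/\alpha_s(x')\to A(x',y')$. Take $C=A$.
- If it is infinite, then $E_s(x',y')/\beta_s(y')\to B(x',y')$. Take $C=B$.
- Otherwise, fix $x^*\in X_0$ and put $\gamma_s=\alpha_s(x^*)$. For $y'\in Y_{x^*}$, the limit $\beta(y')=\lim_s\beta_s(y')/\gamma_s$ is finite and positive. For $x'\in X_0$, so is $\alpha(x')=\lim_s\alpha_s(x')/\gamma_s$, as we see by using any $y'\in Y_{x'}\cap Y_{x^*}$. Extend $\alpha$ and $\beta$ by zero, and replace every $Y_{x'}$ by $Y_{x^*}$. Then $E_s/\gamma_s$ converges to $C=\alpha(x')A+\beta(y')B$.

By induction, $C$ has generic rank at least $T(a-1,b-1)$. The second part of Lemma A.2 gives a nonsingular submatrix of $C$ of at least that size, on all of whose entries the convergence holds. By continuity of the determinant, the same submatrix of $E_s$ is nonsingular for almost all $s$.

Therefore $\dim M\ge T(a-1,b-1)$, and $r=\dim W+\dim Z+\dim M\ge T(a,b)$. ∎

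## B The Lower Bound for Balanced Heads

Fix $R\ge0$ and $\delta>0$. Call a finite-rank matrix *separated* if, on some product $X\times Y$ of large sets, its matching entries lie in $[0,R]$ and its other entries are at least $R+\delta$.

A balanced head gives the separated matrix $c(x)-\ell(x,y)$, of rank at most $d+1$. Theorem 5.2 therefore follows from the next lemma and Theorem 3.1.

**Lemma B.1.** *Every separated matrix $N$ has generic rank $r\ge(T(a,b)+1)/2$.*

*Proof.* We use induction on $a+b$. A separated matrix is generically positive, so $r\ge1$. This settles the cases $a=0$ and $b=0$.

Otherwise, take $u,v$ from Lemma A.2, without normalising them. Shrink $X$ and $Y$ so that $N=u\cdot v$ is separated on $X\times Y$, and set $u,v$ to zero outside these sets. Let $X'$ be the large set of $x'$ with $(x',s)\in X$ for almost all $s$, and define $Y'$ likewise. Put
$$g(x')=\lim_s\|u(x',s)\|,\qquad h(y')=\lim_t\|v(y',t)\|,$$
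with values in $[0,\infty]$.

Given $y'\in Y'$, choose $x\in X$ that does not match it. Then $u(x)\cdot v(y',t)\ge\delta$ for almost all $t$, so $h(y')>0$. Similarly, $g>0$ on $X'$. After shrinking $X'$ and $Y'$, each of $g$ and $h$ is either always finite or always infinite on its set. Let $W=\langle v_\infty\rangle$ and $Z=\langle u_\infty\rangle$.

If $h$ is infinite, then $u\cdot v_\infty$ vanishes on the matching pairs of $X\times Y'$, because the matching entries of $N$ are bounded. It is generically positive by the argument of Lemma A.3. After setting it to zero outside $X\times Y'$, it is admissible, so Section A.3 gives
$$\dim W\ge T(a,b-1).\tag{6}$$
If $h$ is finite, then $u(x)\cdot h(y')v_\infty(y')=\lim_tN(x,(y',t))$ is separated on $X\times Y'$, and the induction hypothesis applies. In both cases,
$$\dim W\ge\frac{T(a,b-1)+1}2,\qquad\text{and symmetrically}\qquad\dim Z\ge\frac{T(a-1,b)+1}2.\tag{7}$$
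This finishes the proof if $(a,b)\notin H$.

Now let $(a,b)\in H$. Suppose that $g$ and $h$ are both finite, and choose a nonmatching pair $(x',y')\in X'\times Y'$. The vectors $u(x',s)$ and $v(y',t)$ converge, so
$$R\ \ge\ \lim_su(x',s)\cdot v(y',s)\ =\ \lim_s\lim_tu(x',s)\cdot v(y',t)\ \ge\ R+\delta,$$
a contradiction. By symmetry, we may assume that $h$ is infinite.

The products $u(x',s)\cdot v(y',s)$ are bounded, while the products of the norms tend to infinity. Hence $u_\infty\cdot v_\infty=0$ on $X'\times Y'$, and $Z\perp W$. By (6), (7) and $T(a,b-1)\ge T(a-1,b-1)$,
$$r\ \ge\ T(a,b-1)+\frac{T(a-1,b)+1}2\ \ge\ \frac{T(a,b)+1}2 .\qquad∎$$

## C The Lower Bound for Finite Vocabularies

By restriction, it suffices to treat $m=3$. Let $J$ be the $3\times3$ all-ones matrix, let $n=3^k$, and let $\Gamma=(J-I)^{\otimes k}$. The gap matrices are the nonnegative matrices with the same support as $\Gamma$.

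**Lemma C.1.** *There are conjugate exponents $1<p\le2\le q<\infty$ and a number $\lambda>0$ with $\lambda^q<9/4$ such that $f^\top\Gamma g\le\lambda^k\|f\|_p\|g\|_p$ for all $k$, $f$ and $g$.*

*Proof.* Take $\lambda=\|J-I\|_{p\to q}$. Since $p\le q$, Minkowski's inequality gives $\|\Gamma\|_{p\to q}\le\lambda^k$. It remains to choose $q$.

The norm $\lambda$ is attained at a probability vector $g\in\mathbb R^3$. Let $\eta(g)=-\sum_ig_i\ln g_i$. The weighted AM–GM inequality gives
$$\|g\|_p^q=\Big(\sum_ig_i\cdot g_i^{p-1}\Big)^{1/(p-1)}\ge e^{-\eta(g)}.$$
Therefore $\lambda^q\le\max_g e^{\eta(g)}\sum_i(1-g_i)^q$, where $g$ ranges over the simplex.

As $q\to\infty$, these continuous functions of $g$ decrease pointwise to $e^{\eta(g)}\,|\{i:g_i=0\}|$, which is at most $2$. By compactness, they are below $9/4$ on the whole simplex for some finite $q$. ∎

Let $N$ be a gap matrix of rank $r$.

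**Scaling.** Sinkhorn and Knopp (1967) show that a nonzero nonnegative square matrix can be made doubly stochastic by positive row and column scalings if every positive entry lies on a permutation with positive entries. Here the permutations $x\mapsto x+e \pmod 3$, for $e\in\{\pm1\}^k$, lie in the support and cover it. So we may assume that $N$ is doubly stochastic. Its operator norm is then $1$.

**Truncation.** Let $P$ and $P'$ be the orthogonal projections onto the column and row spaces of $N$. Then $N(x,y)\le\|Pe_x\|\,\|P'e_y\|$ and $\sum_x\|Pe_x\|^2=\sum_y\|P'e_y\|^2=r$.

Put $\theta=4r/n$. Set to zero the rows with $\|Pe_x\|^2>\theta$ and the columns with $\|P'e_y\|^2>\theta$. There are at most $n/4$ of each. The resulting matrix $N'$ has rank at most $r$, entries at most $\theta$, row and column sums at most $1$, and total sum at least $n/2$. Let $\sigma_i$ be its singular values.

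**A lower bound on the fourth moment.** The matrix $O=(\frac23J-I)^{\otimes k}$ is orthogonal, and its entries on the support of $\Gamma$ equal $(2/3)^k$. Hence $\sum_i\sigma_i\ge\langle N',O\rangle\ge2^{k-1}$. By Hölder's inequality,
$$\sum_i\sigma_i^4\ge\frac{16^{k-1}}{r^3}.$$

**An upper bound on the fourth moment.** Every row and column of $N'$ has $p$-norm at most $\theta^{1/q}$. Using $N'\le\theta\,\Gamma$ entrywise and Lemma C.1,
$$\sum_i\sigma_i^4=\sum_{x,y}N'(x,y)\sum_{x',y'}N'(x',y)\,N'(x',y')\,N'(x,y')\ \le\ n\theta\cdot\lambda^k\theta^{2/q}=4r\lambda^k\Big(\frac{4r}{3^k}\Big)^{2/q}.$$

Comparing the two bounds gives $r\ge\kappa c^k$, where $\kappa>0$ depends only on $q$ and
$$c=2\Big(\frac9{4\lambda^q}\Big)^{1/(4q+2)}>2 .$$
Finally, (3) gives $\rho_3(k)^j\ge\rho_3(jk)\ge\kappa c^{jk}$ for every $j$. Letting $j\to\infty$ yields $\rho_3(k)\ge c^k$, which completes the proof of Theorem 5.3. ∎
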